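# A Short Correctness Proof for Lexicographically Optimal Secure Multipath Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Lex-Control algorithm of Lee, Misra, and Rubenstein splits a data session over an acyclic network so as to minimize lexicographically the sorted attack costs of the links, subject to bandwidth constraints. We give a short, self-contained proof of its convergence theorem. Like the original analysis, ours assumes that the session is feasible and that each call to the Bound-Control subroutine is solved exactly. The proof fixes one optimal routing and shows that every bound the algorithm writes is a coordinate of that routing. It does not follow minimum cuts from one iteration to the next. It also accounts for the finite number $U$ that stands in for infinity: optimal costs of at least $1/U$ are attained exactly, and all other links cost at most $1/U$. If all security constants are positive and $U$ is large enough, the output is exactly optimal.**

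***Index Terms*— Multipath routing, lexicographic optimization, min-max fairness, network flows, residual networks.**

## I. Introduction

Spreading a session over many paths limits what an intruder gains by attacking one link. A natural goal is to make the most damaging link attack as mild as possible, then the second most damaging, and so on. Lee, Misra, and Rubenstein [1] reach this goal with two distributed algorithms. *Bound-Control* minimizes the largest attack cost under bandwidth constraints. *Lex-Control* calls it repeatedly, and between calls it freezes the links that pass a reachability test. The main theorem of [1], its Theorem 2, says that Lex-Control converges to the lexicographic optimum.

The proof in [1] studies how minimum cuts evolve. Two properties relate the reachability test to minimum cuts. Three lemmas then show that old minimum cuts persist, that new critical links appear, and that the flow values strictly increase. A final argument passes from these facts to lexicographic optimality.

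In this paper, we instead fix an optimal routing $\mathbf{x}^*$ in advance and maintain one invariant:

> *The bound of every frozen link is the proportion of data that $\mathbf{x}^*$ sends over it.*

Under this invariant, averaging with $\mathbf{x}^*$ shows that every solution of the current subproblem already agrees with $\mathbf{x}^*$ on all expensive links. This one observation does three jobs:

- *Safety*: $\mathbf{x}^*$ itself solves the subproblem, so freezing preserves the invariant.
- *Progress*: no solution can relieve an expensive link, so the test finds a new link to freeze.
- *Optimality*: at the last call, every link with optimal cost at least $1/U$ counts as expensive.

The setting is that of [1]: a feasible session, arbitrary security constants and fraction bounds in $[0,1]$, and exact solutions of the subproblems. The maximum flows may be chosen arbitrarily. We also prove what we need about Bound-Control, so no lemma of [1] is used.

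Section II states the problem, and Sections III and IV recall the two algorithms. Section V covers earlier work, Section VI comments on exact calls and on $U$, and Section VII concludes. The Appendix contains the theorems and their complete proofs.

## II. Problem Formulation

Let $\mathcal{G}=(\mathcal{N},\mathcal{L})$ be a finite directed acyclic network with source $s$ and sink $t$. A *flow* is a nonnegative vector on $\mathcal{L}$ that is conserved at all nodes other than $s$ and $t$. Its *value* is its net inflow at $t$, and a *unit flow* has value 1. A flow $\mathbf{y}$ *obeys* a capacity vector $\kappa$ if $y_l\le\kappa_l$ for all $l$. It *saturates* $l$ if $y_l=\kappa_l$.

Each link has a *security constant* $c_l\in[0,1]$ and a *fraction bound* $b_l\in[0,1]$. A *routing* is a unit flow $\mathbf{x}$ with $x_l\le b_l$ for all $l$. Its *attack cost*, or simply *cost*, on link $l$ is $c_lx_l$.

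We assume that a routing exists. By the max-flow min-cut theorem, this is the condition in [1] that the fraction bounds sum to at least 1 across every cut. We fix a number $U\ge1$ and read $1/0$ as $\infty$.

### A. Minimax Optimization with Bandwidth Constraint

For $\lambda>0$, put

$$cap_l(\lambda)=\min(1/c_l,\;b_l\lambda).\tag{1}$$

Call $\lambda$ *attainable* if some flow of value $\lambda$ obeys $cap(\lambda)$. After division by $\lambda$, such a flow is just a routing whose costs are all at most $1/\lambda$. Minimizing the largest cost therefore amounts to maximizing the attainable value.

### B. Lexicographic Optimization

Let $\mathbf{a}(\mathbf{x})$ list the costs of a routing $\mathbf{x}$ in non-increasing order. A routing is *optimal* if this list is lexicographically smallest, and $\mathbf{a}^*$ denotes the smallest list. An optimal routing exists: the routings form a nonempty compact set, and the entries of $\mathbf{a}(\mathbf{x})$ are continuous, so they can be minimized one after another.

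## III. Bound-Control Algorithm

### A. Description of the Bound-Control Algorithm

Algorithm 1 restates Bound-Control [1] without its message passing. Since $U$ represents infinity, a flow of value greater than $U$ is scaled down to value $U$. The analysis in [1] takes the values to be at most $U$, and Section VI shows that this convention matters only in a degenerate case.

**Algorithm 1** Bound-Control

1. Set $\lambda=U$.
2. Compute a flow $\mathbf{f}$ that obeys $cap(\lambda)$ and has the largest possible value not exceeding $U$.
3. If this value is $\lambda$, stop. Otherwise, replace $\lambda$ by this value and return to step 2.

### B. Discussion of the Bound-Control Algorithm

Theorem 1 in the Appendix shows that $\lambda$ converges to the largest attainable value $f^*\le U$. An *exact call* to Bound-Control returns this limit $f^*$, together with any flow $\mathbf{f}$ of value $f^*$ that obeys $cap(f^*)$.

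## IV. Lex-Control Algorithm

### A. Description of the Lex-Control Algorithm

Consider a flow that obeys given capacities. For each link $l$ from $u$ to $v$, the *residual network* has an arc $u\to v$ if $l$ is unsaturated, and an arc $v\to u$ if $l$ carries positive flow. We call $l$ *critical* if $v$ cannot be reached from $u$ in the residual network. This is the test that the nodes perform in [1].

Algorithm 2 restates Lex-Control. It passes working copies $\hat c_l$ and $\hat b_l$ to Bound-Control, so that $c_l$ and $b_l$ always denote the original data. Routings and costs also refer to the original data.

**Algorithm 2** Lex-Control

1. Set $\hat c_l=c_l$ and $\hat b_l=b_l$ for all $l$.
2. Call Bound-Control with $\hat c$ and $\hat b$ to obtain $f^*$ and $\mathbf{f}$. Put $\mathbf{x}=\mathbf{f}/f^*$.
3. If $f^*=U$, return $\mathbf{x}$.
4. Find the links that are critical for $\mathbf{f}$ under the capacities $\min(1/\hat c_l,\hat b_lf^*)$. For each of them, set $\hat c_l=1/U$ and $\hat b_l=x_l$. Return to step 2.

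Each execution of step 4 counts as one *lexicographic iteration*. A link is *frozen* once step 4 has been applied to it.

### B. Discussion of the Lex-Control Algorithm

Two features of step 4 need care. First, it may freeze a link whose cost is below the current minimax level $1/f^*$, because a link can be saturated by its fraction bound alone. Second, it imposes only an upper bound, so a later call could conceivably send less over a frozen link. The invariant of Section I handles both without a separate argument, as the proof of Theorem 2 shows.

## V. Related Work

Both algorithms and their convergence theorems are due to Lee, Misra, and Rubenstein [1]. Our proof of Theorem 1 is their monotonicity argument, with the passage to the limit written out. Our contribution is the proof of Theorem 2.

Lexicographically optimal flows go back to Megiddo [2]. Georgiadis, Georgatsos, Floros, and Sartzetakis [3] balance all links by recursing on the sides of a minimum cut. As reported in [1], their method is centralized and has no bandwidth constraints. Frank and Murota [4] treat integral flows, with remarks on fractional ones, by tightening bounds without losing any optimal flow.

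For general convex or linear problems, the standard method solves a minimax problem, fixes the coordinates that cannot improve, and repeats. Radunović and Le Boudec [5] and Nace and Orlin [6] prove such methods correct. The idea of following the optimum through the iterations belongs to this line of work. Those results do not apply directly to Lex-Control. One would still have to show that the reachability test finds the right coordinates, and to justify the two features in Section IV-B. Our proof settles these points directly and does not need the general theorem in addition.

Both of our tools are classical, and we prove them in full. Property 1 is a standard fact about residual networks, closely tied to the description of all minimum cuts by Picard and Queyranne [7]. Lemma 1 is a form of the fact that a lexicographic optimum of a convex set is min-max fair (see [5]). Its averaging argument is the usual one for uniqueness of such optima, familiar from the nucleolus [8]. The simplification comes from applying this lemma once, to all solutions of the current subproblem, and reading off safety, progress, and optimality.

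## VI. Practical Issues

*Exact calls*: Bound-Control may reach $f^*$ only in the limit. For two parallel links with security constants 1 and fraction bounds 1 and 0.4, a large $U$ leads to the values $2,\,1.8,\,1.72,\ldots$, which tend to $5/3$. Like [1], we analyze Lex-Control with exact calls, and we make no claim about rounding errors.

*Truncation at $U$*: The convention of Section III-A has no effect if the first entry of $\mathbf{a}^*$ exceeds $1/U$. In that case $U$ is not attainable in the first call, so nothing is truncated there. That call returns a maximum flow for $cap(f^*)$, since otherwise a slightly larger value would be attainable. Hence the set of nodes reachable from $s$ in the residual network omits $t$. The links leaving this set are critical and the links entering it are empty, so step 4 freezes a cut whose bounds sum to 1. By the invariant these bounds never change, and no later flow has value above $U$.

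*Zero security constants*: The proof in [1] regards the final costs of order $1/U$ as zero. If some $c_l=0$, such costs can really occur. Take links $sv$, $vt$, $vw$, and $wt$, with all fraction bounds and security constants equal to 1 except $c_{vt}=0$, and let $U>1$. The first call may split the flow evenly at $v$, in which case only $sv$ is frozen. The second call has $f^*=U$ and may send one unit through $w$. This costs $1/U$ on two links whose optimal cost is 0. Thus the tolerance in Theorem 2 cannot be removed for arbitrary choices of maximum flows.

## VII. Conclusions

We proved the convergence theorem for Lex-Control, for feasible sessions and exact calls, from one property of residual networks, one averaging lemma, and one invariant. The persistence of minimum cuts and the growth of the flow values are not needed. The same argument determines the effect of the finite value $U$.

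## Appendix: Proofs

### A. Correctness of the Bound-Control Algorithm

**Theorem 1:** *Suppose that a routing exists. Then the values $\lambda$ in Bound-Control converge to the largest attainable value $f^*\le U$, and $f^*\ge1$. Every limit point of the computed flows has value $f^*$ and obeys $cap(f^*)$.*

*Proof:* Let $\phi(\lambda)$ be the value found in step 2, so that $\lambda_0=U$ and $\lambda_{n+1}=\phi(\lambda_n)$. If the algorithm stops, we repeat its last value and flow forever. The function $\phi$ is nondecreasing and $\lambda_1\le\lambda_0$, so the sequence is non-increasing and has a limit $f^*$.

If $\mu\le U$ is attainable, then $\lambda_n\ge\mu$ implies $\lambda_{n+1}\ge\phi(\mu)\ge\mu$. Hence $f^*\ge\mu$. In particular $f^*\ge1$, because every routing obeys $cap(1)$.

The computed flows are bounded, so they have a limit point. By continuity, any limit point has value $f^*$ and obeys $cap(f^*)$. Thus $f^*$ is attainable. ∎

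### B. Correctness of the Lex-Control Algorithm

We begin with the meaning of the reachability test.

**Property 1:** *Let $\mathbf{x}$ be a unit flow that obeys $\kappa$, and define critical links from $\mathbf{x}$ and $\kappa$.*

*(a) A critical link is saturated by every unit flow that obeys $\kappa$.*

*(b) Conversely, if $\kappa_l>0$ and every such flow saturates $l$, then $l$ is critical.*

*Proof:* Let $l$ go from $u$ to $v$.

(a) Let $\mathcal{S}$ be the set of nodes reachable from $u$ in the residual network, so that $l$ leaves $\mathcal{S}$. The flow $\mathbf{x}$ saturates the links leaving $\mathcal{S}$ and vanishes on those entering it. Its net outflow from $\mathcal{S}$ is therefore the total capacity leaving $\mathcal{S}$. All unit flows have the same net outflow from $\mathcal{S}$, so each one that obeys $\kappa$ saturates every link leaving $\mathcal{S}$.

(b) Otherwise there is a simple residual path from $u$ to $v$. It does not use $l$, which is saturated. Diverting a small amount from $l$ to this path gives a unit flow that obeys $\kappa$ and does not saturate $l$. ∎

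The next lemma is the only place where the lexicographic order is used.

**Lemma 1:** *(Averaging) Let $\mathbf{x}^*$ be an optimal routing, and let $\theta>0$. If a routing $\mathbf{y}$ satisfies*

$$c_ly_l\le\max(\theta,\;c_lx^*_l)\quad\text{for all }l,\tag{2}$$

*then $y_l=x^*_l$ whenever $c_lx^*_l\ge\theta$.*

*Proof:* Suppose not. Among the links where $\mathbf{y}$ and $\mathbf{x}^*$ differ, choose $k$ with $\tau=c_kx^*_k$ largest. Then $\tau\ge\theta$, so $c_k>0$ and $c_ky_k\ne\tau$.

Consider the routing $\mathbf{z}=(\mathbf{x}^*+\mathbf{y})/2$. It agrees with $\mathbf{x}^*$ on the links where $\mathbf{x}^*$ costs more than $\tau$. On every other link, both $\mathbf{x}^*$ and $\mathbf{y}$ cost at most $\tau$, by (2). There $\mathbf{z}$ costs at most $\tau$, with equality only if both cost exactly $\tau$, and this fails at $k$. So $\mathbf{a}(\mathbf{z})$ has the same entries above $\tau$ as $\mathbf{a}^*$ and fewer entries equal to $\tau$. This contradicts optimality. ∎

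**Theorem 2:** *(Convergence) Suppose that a routing exists and that all calls to Bound-Control are exact. Let $\mathbf{x}^*$ be any optimal routing. For every $U\ge1$, Lex-Control stops after at most $|\mathcal{L}|$ lexicographic iterations and returns a routing $\mathbf{x}$ with*

$$x_l=x^*_l\ \text{ if }c_lx^*_l\ge1/U,\qquad c_lx_l\le1/U\ \text{ otherwise}.\tag{3}$$

*In particular, $\mathbf{a}(\mathbf{x})$ is within $1/U$ of $\mathbf{a}^*$ in every entry.*

*If $U$ is so large that no positive entry of $\mathbf{a}^*$ is below $1/U$, then all positive entries are attained exactly. If in addition every $c_l$ is positive, then $\mathbf{x}=\mathbf{x}^*$.*

*Proof:* We show by induction that

$$\hat b_l=x^*_l\quad\text{for every frozen link }l.\tag{4}$$

At first no link is frozen. Consider a call to Bound-Control made while (4) holds. Theorem 1 applies to it, because $\mathbf{x}^*$ obeys $\hat b$. For $1\le\lambda\le U$, the capacities of this call, divided by $\lambda$, are

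$$\kappa_l(\lambda)=\begin{cases}x^*_l&\text{if $l$ is frozen,}\\[2pt] \min\bigl(1/(c_l\lambda),\;b_l\bigr)&\text{otherwise,}\end{cases}$$

where the first case uses $U/\lambda\ge1\ge x^*_l$. Thus $f^*$ is the largest $\lambda\le U$ for which some unit flow obeys $\kappa(\lambda)$, and $\mathbf{x}$ obeys $\kappa=\kappa(f^*)$. Dividing by $f^*$ does not change which links are critical.

Put $\theta=1/f^*$, and call $l$ *expensive* if $c_lx^*_l\ge\theta$. Every unit flow that obeys $\kappa$ is a routing and satisfies (2). Lemma 1 therefore gives:

$$\text{every unit flow that obeys $\kappa$ agrees with $\mathbf{x}^*$ on the expensive links.}\tag{5}$$

*Safety.* The routing $\mathbf{x}^*$ obeys $\kappa$. On an expensive link, $x^*_l=x_l\le\kappa_l$ by (5). On any other link, $c_lx^*_l<\theta$ and $x^*_l\le b_l$, so again $x^*_l\le\kappa_l$. By Property 1(a), every critical link has $x_l=\kappa_l=x^*_l$. Hence step 4 preserves (4).

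*Progress.* Suppose that $f^*<U$. Some unfrozen link $l$ is expensive, since otherwise $\mathbf{x}^*$ would obey $\kappa(\lambda)$ for some $\lambda$ slightly above $f^*$. For this link,

$$\kappa_l\ge x^*_l\ge\theta/c_l\ge\kappa_l,$$

so $\kappa_l=x^*_l>0$. By (5), every unit flow that obeys $\kappa$ saturates $l$, and by Property 1(b), $l$ is critical. Each iteration thus freezes a new link, and there are at most $|\mathcal{L}|$ iterations.

*Optimality.* In the last call $\theta=1/U$, so (5) and (2), applied to $\mathbf{x}$, give (3). The lists $\mathbf{a}(\mathbf{x})$ and $\mathbf{a}^*$ then begin with the same costs, those of the expensive links, and their remaining entries lie in $[0,1/U]$. This proves the claims about $\mathbf{a}(\mathbf{x})$.

Under the final hypotheses, every link with $x^*_l>0$ is expensive. Then $\mathbf{x}-\mathbf{x}^*$ is nonnegative and conserved at every node. Since $\mathcal{G}$ is acyclic, it is zero. ∎
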